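\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cv}{\mathbf c}
\newcommand{\Xv}{\mathbf X}
\newcommand{\Hv}{\mathbf H}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Nc}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for Tail Imbalance in Gaussian HDLSS Classification with Covariance Heterogeneity}
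\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under heterogeneous spiked covariances, unequal tail eigenvalues are known to defeat ridged discriminant directions. We ask whether they make high-dimensional classification harder for every method. For two Gaussian classes with fixed training sample sizes $n_1,n_2$, we show that they can, and that the effect begins at a sharp threshold. Take strong spikes and spherical tails, and suppose that the second class has a leading direction that the first lacks. If the tail gap $\tau_1^2-\tau_2^2$ exceeds the squared scaled separation of the classes, the local minimax error in dimension $p$ is at least of order $(\log p/p)^{(n_2+1)/2}$, even when the first class is known. This order is attained if the first class has no spikes or $n_1$ exceeds an explicit bound. Below the threshold, the error is exponentially small in the former case, and its polynomial exponent grows at least linearly with $n_1$ in the latter. We then treat general eigenvalue envelopes in which the harder class is strongly spiked. An explicit product of eigenvalues gives the minimax error of linear rules up to constants, and a class-wise negative ridge attains it for every tail gap. For unrestricted rules and two strongly spiked classes, we determine the minimax error below the threshold up to logarithmic factors. Above it, we give upper and lower bounds that match up to such factors when the harder class has one spike.
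\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier trained on a handful of observations can be almost free of error when the number of variables is large. Hall, Marron and Neeman \cite{HMN} made this precise in the High-Dimension Low-Sample-Size (HDLSS) regime, in which the dimension $p$ grows and the class sample sizes $n_1,n_2$ stay fixed. The difficult case is that of \emph{strong spikes}, where a few covariance eigenvalues are as large as the squared distance between the class means. The maximal data piling direction \cite{AM} and the support vector machine then lose their consistency \cite{CAJ,Nak}. For a common covariance matrix, Chang, Ahn and Jung \cite{CAJ} restored it with a negatively ridged direction on which independent test data pile.

Kim, Ahn and Jung \cite{KAJ} studied heterogeneous covariances. Class $k$ has $m_k$ spikes, which span a leading eigenspace $\Uc_k$, and its remaining eigenvalues average $\tau_k^2$. They proved that, in general, no ridge parameter produces test-data piling when both the eigenspaces and the tails differ, and they recovered perfect classification by data splitting. They concluded that tail imbalance is the main obstacle in this problem.

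A consistency theorem cannot tell whether this obstacle belongs to the ridge method or to the problem, because the best error tends to zero with or without imbalance. To decide the question we need the size of the best error.

\begin{definition}[Minimax Error]
Let $\Pb_{\theta,k}$ be the joint law of the training data and an independent observation $Y$ from class $k$. For a parameter set $\Theta$, put
\[
R(\Theta)=\inf_\phi\sup_{\theta\in\Theta}\big\{\Pb_{\theta,1}(\phi=2)+\Pb_{\theta,2}(\phi=1)\big\},
\]
where $\phi$ ranges over all classification rules. We write $R_{\rm lin}(\Theta)$ when $\phi$ is restricted to linear rules, which choose class 1 if and only if $w^\top Y\ge a$, with $w$ and $a$ arbitrary functions of the training data.
\end{definition}

The error is averaged over the training data. We will see that its order is determined by rare training samples.

\subsection{Main Contributions}

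Both classes are Gaussian throughout. Let $p\delta^2$ be the squared distance of the mean difference from $\Uc_1+\Uc_2$.

Our first result concerns the spiked model with strong spikes and spherical tails (Theorem~\ref{thm:local}). Suppose that
\begin{equation}\label{eq:M}
\Uc_2\not\subset\Uc_1\qquad\text{and}\qquad \tau_1^2-\tau_2^2>\delta^2 .
\end{equation}
Then the local minimax error is at least of order $(\log p/p)^{(n_2+1)/2}$, however large $n_1$ is. This is the exact order, including the logarithm, if $m_1=0$ or $n_1\ge m_1+2n_2+3$. If instead $\Uc_2\subset\Uc_1$ or $\tau_1^2-\tau_2^2<\delta^2$, the error is at most $p^{-(n_1-m_1)/4+o(1)}$. For $m_1=0<m_2$, crossing the threshold changes the error from exponential to polynomial, although the Bayes error is exponentially small on both sides.

Our second result replaces the two-level spectrum by a general eigenvalue envelope and allows all $n_k\ge m_k+2$ (Theorem~\ref{thm:env}). The difficulty of each class is measured by a product of eigenvalues, and the harder class is assumed to be strongly spiked. Linear rules have the error of the harder class. Below the threshold, unrestricted rules have the error of the easier class. Above it, part of this gain is lost. We determine the loss up to logarithmic factors when the harder class has one spike, and bound it on both sides otherwise. Table~\ref{tab} gives an example.

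The optimal linear rate is attained by a ridge rule with one parameter for each class (Algorithm~\ref{alg:lin}), which needs neither data splitting nor the numbers of spikes. When two strongly spiked classes are equally hard, this rule is minimax up to constants among all rules, for every tail gap.

\begin{table}[h]
\centering
\caption{Exponents $\kappa$ for which the minimax error is $p^{-\kappa/4+o(1)}$ in the setting of Corollary~\ref{cor}, with $m_2=1$ and $\kappa_1=n_1-m_1\ge\kappa_2=n_2-1\ge2$.}\label{tab}
\medskip
\begin{tabular}{l|cc}
 & Below the threshold & Above the threshold\\ \hline
Linear rules & $\kappa_2$ & $\kappa_2$\\
All rules & $\kappa_1$ & $\kappa_1(2n_2+1)/(\kappa_1+n_2+2)$
\end{tabular}
\end{table}

\subsection{Related Works}

The closest works are \cite{CAJ,KAJ}. Consistent classifiers under strong spikes were also given by Aoshima and Yata \cite{AY}, with growing samples, and by Ishii \cite{Ish}, with one spike. These papers do not give minimax rates. A comparison of the tail gap with the squared mean distance already appears in \cite{HMN}, where it decides whether the nearest neighbor rule is consistent. Without spikes, Chan and Hall \cite{CH} removed that restriction by a scale adjustment. Our results show that, with a strong spike, the same comparison imposes a limit that no adjustment removes.

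For a common covariance matrix, Minsker, Ndaoud and Shen \cite{MNS} obtained minimax error exponents in terms of the operator and Frobenius norms, and Tsigler et al.\ \cite{TCFB} analyzed ridge classifiers, including negative ridge. The upper bound in \cite{MNS} does not tend to zero when a spike is as large as the signal.

Polynomial error rates caused by rare degenerate configurations are familiar in communication theory \cite{ZT}. Nokleby, Rodrigues and Calderbank \cite{NRC} brought that viewpoint to subspace classification with known class densities. Here the degeneracy lies in the training sample. We also borrow two standard devices: subtracting the tail trace from the Gram matrix \cite{CH,YA}, and the rotation invariance of Gaussian samples that underlies spherical tests \cite{Lau}.

\subsection{Organization}

Section~\ref{sec:model} defines the two models. Section~\ref{sec:local} gives the threshold in the spiked model, and Section~\ref{sec:env} treats general spectra. Section~\ref{sec:rules} describes the rules that attain the upper bounds. All proofs of the theorems are in the appendices.

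\section{Heterogeneous Covariance Models}\label{sec:model}

We observe $n_k\ge1$ independent vectors $X_i\sim N_p(\mu_k,\Sigma_k)$, $i\in I_k$, from each class $k=1,2$, and put $n=n_1+n_2$. The test observation is $X_0=Y$, and $k(i)$ is the true class of $X_i$. We write
\[
\Sigma_k=\Gamma_k+T_k ,
\]
where both terms are positive semidefinite and $\Gamma_k$ has rank at most $m_k$. Let $\Uc_k$ be the range of $\Gamma_k$, let $\Uc=\Uc_1+\Uc_2$, and let $d_k=\tr T_k$ and $\kappa_k=n_k-m_k$.

Let $\Xv=[X_0,\dots,X_n]$, and let $e_0,\dots,e_n$ be the coordinate vectors of $\R^{n+1}$. A \emph{contrast} is a vector $\cv\in\R^{n+1}$ whose entries sum to zero. It is a \emph{training contrast} if $c_0=0$. The set $\Cc_k$ consists of the contrasts supported on $\{0\}\cup I_k$ with $c_0=1$. For $\cv\in\Cc_k$, the vector $\Xv\cv$ joins a point in the affine hull of class $k$ to $Y$. Unmarked matrix norms are operator norms. Positive constants $c,C$ may change from line to line.

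\begin{definition}[Local Spiked Model]\label{def:local}
Fix $\tau_1,\tau_2>0$, a vector $\mu\in\R^q$, and matrices $B_k\in\R^{q\times m_k}$ of full column rank. Regard $\R^q$ as a subspace of $\R^p$, and set
\[
\mu_1-\mu_2=\sqrt p\,\mu,\qquad \Gamma_k=pB_kB_k^\top,\qquad T_k=\tau_k^2I_p .
\]
Assume $\delta:=\dist(\mu,\Uc)>0$, and write $\Delta=\tau_1^2-\tau_2^2$. The set $\Nc_p(\eps)$ contains all parameters obtained by replacing $(\mu,B_1,B_2)$ with $(S\mu,SB_1,SB_2)$, where $\|S-I_q\|\le\eps$, and then applying a rigid motion of $\R^p$.
\end{definition}

Thus the position and orientation of the data are unknown, and everything else is known up to an arbitrarily small distortion. In the notation of \cite{KAJ}, our $\delta^2$ is $(1-\cos^2\varphi)\delta^2$.

\begin{definition}[Envelope Model]\label{def:env}
Let $m_k\le n_k-2$. Fix $s>0$ and $\lambda_{k,1}\ge\dots\ge\lambda_{k,m_k}\ge\rho>0$, and put $\lambda_{k,i}=\rho$ for $i>m_k$. For $b\in(0,\infty]$, the set $\Theta(b)$ contains all parameters that have a decomposition as above in which the $i$th largest eigenvalue of $\Gamma_k$ is at most $\lambda_{k,i}$, and
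\[
\|T_k\|_F\le\rho,\qquad \dist^2(\mu_1-\mu_2,\Uc)\ge s,\qquad |d_1-d_2|\le bs .
\]
\end{definition}

Every covariance matrix fits some envelope, with $\Gamma_k$ given by its first $m_k$ principal components. Singular matrices are allowed. Bounded tail eigenvalues give $\rho=O(\sqrt p)$. The parameter $b$ measures tail imbalance in units of the squared separation.

\begin{assumption}\label{as:strength}
Fix $L\ge1$. Call class $k$ \emph{strong} if $s/L\le\lambda_{k,1}\le Ls$, and \emph{weak} if $\lambda_{k,1}\le s(\rho/s)^{1/L}$. Class 2 is strong, and class 1 is strong or weak.
\end{assumption}

When $s\asymp p$ and $\rho\asymp\sqrt p$, the two cases accommodate leading eigenvalues of order $p$ and of order $p^\beta$ with $\beta<1$.

\section{The Threshold in the Spiked Model}\label{sec:local}

\subsection{Illustration of the Threshold}

\begin{example}[$m_1=0$ and $m_2=1$]\label{ex}
Divide the data by $\sqrt p$. Apart from noise, let class 1 sit at the origin of a plane, and let class 2 consist of points $(\delta,z)$ with $z$ standard normal. A test point from class 1 carries extra noise of squared length about $\Delta$, nearly orthogonal to all training data. A test point $(\delta,z_0)$ from class 2 imitates this noise if
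\[
\delta^2+z_0^2=\Delta,\qquad \delta^2+z_0z_j=0\quad(j\in I_2).
\]
These $n_2+1$ equations are solvable exactly when $\Delta>\delta^2$. The data reveal each of them only to accuracy about $p^{-1/2}$. This suggests an error near $p^{-(n_2+1)/2}$, which further observations from class 1 cannot reduce.
\end{example}

\subsection{Main Theorem}

\begin{theorem}\label{thm:local}
In the local spiked model, fix a sufficiently small $\eps>0$ and write $R_p=R(\Nc_p(\eps))$. The following hold as $p\to\infty$, with constants that do not depend on $p$.
\begin{itemize}
\item[(i)] If $\Uc_2\not\subset\Uc_1$ and $\Delta>\delta^2$, then for all $n_1,n_2\ge1$,
\[
R_p\ge c\Big(\frac{\log p}{p}\Big)^{(n_2+1)/2}.
\]
This remains true when the distribution of class 1 is known.
\item[(ii)] If, in addition, $m_1=0$ or $n_1\ge m_1+2n_2+3$, then $R_p\asymp(\log p/p)^{(n_2+1)/2}$.
\item[(iii)] Let $n_1>m_1$. If $\Uc_2\subset\Uc_1$ or $\Delta<\delta^2$, then $R_p\le p^{-(n_1-m_1)/4+o(1)}$. If $\Delta<\delta^2$ and $m_1=0$, then $R_p\le e^{-cp}$.
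\end{itemize}
\end{theorem}

We draw three consequences.
\begin{itemize}
\item (When imbalance is an obstacle) Away from the boundary $\Delta=\delta^2$, which we do not treat, the exponent of $R_p$ stays bounded as $n_1$ increases if and only if \eqref{eq:M} holds.
\item (What the rate depends on) The rate in (ii) does not involve the numbers or sizes of the spikes, or the angles between them. It holds even if $m_2>n_2$.
\item (The logarithm) The ambiguous configurations of Example~\ref{ex} are more likely under class 1 by a power of $p$. A good rule therefore assigns to class 1 a neighborhood of them that is $\sqrt{\log p}$ standard errors wide in each of $n_2+1$ directions.
\end{itemize}

\section{Minimax Error under General Spectra}\label{sec:env}

For $t>0$, define
\begin{equation}\label{eq:Psi}
\Pi_k(t)=\prod_{i=2}^{n_k}\min\Big\{1,\frac{\lambda_{k,i}}t\Big\}^{1/2},
\qquad \Psi_k(t)=e^{-t/\lambda_{k,1}}\,\Pi_k(t).
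\end{equation}
The function $\Psi_k(t)$ measures the chance that a direction of variation stays hidden in the training sample of class $k$ and yet moves the test point by $\sqrt t$. We take class 2 to be the harder class, meaning that $\Psi_1(s)\le\Psi_2(s)$. The chance that class 2 imitates class 1 to this accuracy is described by
\[
\Phi_-(t)=\Pi_2(t)\,(t/s)^{n_2+1/2},\qquad \Phi_+(t)=\Pi_2(s)\,(t/s)^{(n_2+2)/2}.
\]
Both functions increase on $(0,s]$ and equal $\Pi_2(s)$ at $s$. They satisfy $\Phi_-\le\Phi_+$, with equality for $t\ge\lambda_{2,2}$. Let $t_\pm\in(0,s]$ be the solution of $\Psi_1(t)=\Phi_\pm(t)$. Since $\Psi_1(\rho)\ge e^{-1}$, we have $t_\pm>\rho$ once $s\ge2\rho$.

\begin{theorem}\label{thm:env}
In the envelope model, suppose that Assumption~\ref{as:strength} holds, $\Psi_1(s)\le\Psi_2(s)$, $p\ge n+1$ and $s\ge C\rho$. Put $\Lambda=\log(s/\rho)$. With all constants depending only on $n_1,n_2,L$ and $b$, the following hold.
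\begin{itemize}
\item[(i)] For every $b\in(0,\infty]$,
\[
c\,\Psi_2(s)\le R_{\rm lin}(\Theta(b))\le C\,\Psi_2(s).
\]
\item[(ii)] Let $b<1$. If class 1 is strong, then
\[
c\,\Psi_1(s)\le R(\Theta(b))\le C\Lambda^C\,\Psi_1(s).
\]
If class 1 is weak, then $-\log R(\Theta(b))\asymp s/\lambda_{1,1}$.
\item[(iii)] Let $b>1$ and $p\ge16s^2/\rho^2$. Then
\[
c\,\Psi_1(t_-)\le R(\Theta(b))\le C\Lambda^C\,\Psi_1(t_+).
\]
Moreover, $t_-=t_+$ if $\lambda_{2,2}\le t_+$, and in particular if $m_2=1$.
\end{itemize}
\end{theorem}

Some condition on $p$ is needed in (iii), because $\tr T_k\le\rho\sqrt p$. If both classes are strong and $\Psi_1(s)\asymp\Psi_2(s)$, then (i), the lower bound in (ii), and monotonicity in $b$ give
\[
R(\Theta(b))\asymp R_{\rm lin}(\Theta(b))\asymp\Psi_2(s)\qquad\text{for every } b .
\]
Imbalance therefore affects the minimax rate only when one class is easier than the other. The next result makes this explicit in the scaling of \cite{KAJ}.

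\begin{corollary}\label{cor}
Let $s=\delta^2p$ and $\rho=\rho_0\sqrt p$, with fixed $\rho_0\ge4\delta^2$. Let $1\le m_k\le n_k-2$, let $\lambda_{k,i}=Ls$ for $i\le m_k$, and suppose $\kappa_1\ge\kappa_2$. Then $R_{\rm lin}(\Theta(b))\asymp p^{-\kappa_2/4}$ for every $b$, and $R(\Theta(b))=p^{-\kappa_1/4+o(1)}$ for $b<1$. For $b>1$,
\[
c\,p^{-\kappa(2n_2+1)/4}\le R(\Theta(b))\le p^{-\kappa(2n_2+2-m_2)/4+o(1)},
\qquad \kappa(M):=\frac{\kappa_1M}{\kappa_1-\kappa_2+M}.
\]
The two exponents agree if $m_2=1$. If $\kappa_1>\kappa_2$, both values of $\kappa(\cdot)$ lie strictly between $\kappa_2$ and $\kappa_1$.
\end{corollary}

\begin{proof}
Put $x=\rho/s\asymp p^{-1/2}$ and $t=sx^y$ with $y\in[0,1]$. Then $\Psi_1(t)\asymp x^{\kappa_1(1-y)/2}$ and $\Phi_\pm(t)=x^{\{\kappa_2(1-y)+M_\pm y\}/2}$, where $M_-=2n_2+1$ and $M_+=2n_2+2-m_2$. The exponents cross at $1-y=M_\pm/(\kappa_1-\kappa_2+M_\pm)$. The last claim follows from $M_\pm>\kappa_2$.
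\end{proof}

Thus, whenever $\kappa_1>\kappa_2$, the minimax exponent jumps at $b=1$, for any numbers of spikes. Its exact value above the threshold remains open for $m_2\ge2$ in this model.

\section{Classification Rules}\label{sec:rules}

We estimate the tail trace $d_k$ by
\[
\hat d_k=\min\{\|\Xv\cv\|^2:\ \cv\text{ is a unit contrast supported on }I_k\}.
\]
This is the $(n_k-1)$th eigenvalue of the scatter matrix of class $k$. Below, a quadratic form and its symmetric bilinear form share the same letter.

\subsection{A Class-wise Negative Ridge}

\begin{algo}\label{alg:lin}
The input is the training data and $\rho$.
\begin{enumerate}
\item Let $r_0\ge0$ be the smallest number for which $\|\Xv\cv\|^2+\sum_{i\ge1}(r_0-\hat d_{k(i)})c_i^2\ge0$ for all training contrasts.
\item Set $\alpha_k=r_0+\rho-\hat d_k$ and $Q(\cv)=\|\Xv\cv\|^2+\sum_{i\ge1}\alpha_{k(i)}c_i^2$.
\item Let $\hat\cv$ minimize $Q$ among training contrasts whose entries sum to $1$ on $I_1$. Set $w=\Xv\hat\cv$.
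\item By stationarity, $w^\top X_i+\alpha_k\hat c_i$ has a common value $\pi_k$ for $i\in I_k$. Choose class 1 if and only if $w^\top Y\ge(\pi_1+\pi_2)/2$.
\end{enumerate}
\end{algo}

This rule attains Theorem~\ref{thm:env}(i). Setting $\alpha_1=\alpha_2=0$ would give the maximal data piling direction, and a common nonzero value would give an ordinary ridged direction.

\subsection{Tests Based on the Affine Hull of One Class}

\begin{algo}\label{alg:hull}
The input is the data and two numbers $r,t>0$. Set
\[
G(\cv)=\|\Xv\cv\|^2-\hat d_1c_0^2-\sum_{i\ge1}\hat d_{k(i)}c_i^2+r\|\cv\|^2 .
\]
If $G$ is not positive definite on the contrasts supported on $I_1$, choose class 2. Otherwise let $\cv^*$ minimize $G$ on $\Cc_1$.
\begin{itemize}
\item Type I: choose class 1 if and only if $G(\cv^*)\le t$.
\item Type II: choose class 1 if and only if $0\le G(\cv^*)\le t$, $r\|\cv^*\|^2\le2t$, and $G(\cv^*,\cv)^2\le t\,G(\cv)$ for all training contrasts $\cv$.
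\end{itemize}
\end{algo}

Type I checks that $Y$ is no farther from the hull of class 1 than noise would explain. Type II also checks that the residual is nearly orthogonal to the training data. With $r$ and $t$ chosen as in Appendix~\ref{app:upper}, they give the upper bounds in Theorem~\ref{thm:env}(ii) and (iii).

For the exact order in Theorem~\ref{thm:local}, the tolerance must follow the conditioning of the sample.

\begin{algo}\label{alg:local}
The input is the data, $m_1$, $\tau_1$, and large constants $K,K_1$. Set
\[
\omega=K\sqrt{\log p/p},\qquad \hat M=1+p^{-1/2}\max_{i,j}\|X_i-X_j\|,\qquad
G_0(\cv)=p^{-1}\|\Xv\cv\|^2-\tau_1^2\|\cv\|^2 .
\]
Let $\hat\sigma^2$ be the smaller of $1$ and the $m_1$th largest eigenvalue of $G_0$ on the contrasts supported on $I_1$, with $\hat\sigma=1$ if $m_1=0$. Choose class 1 if and only if $\hat\sigma^2>0$ and some $\cv\in\Cc_1$ satisfies
\[
\|\cv\|\le K_1\hat M/\hat\sigma,\qquad |G_0(\cv,\cv')|\le K_1\omega\hat M\|\cv\|\|\cv'\|\quad\text{for all contrasts }\cv' .
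\]
\end{algo}

\appendix

\section{Preliminary Lemmas}\label{app:prelim}

\begin{lemma}\label{lem:quad}
Let $f$ be a polynomial of degree at most two on $\R^d$, let $I$ be an interval, and let $E=\{f\in I,\ \|\nabla f\|\ge\gamma\}$. The standard Gaussian measure of $E$ is at most $C_d|I|/\gamma$. The Lebesgue measure of its intersection with a ball of radius $a$ is at most $C_da^{d-1}|I|/\gamma$.
\end{lemma}

\begin{proof}
At each point of $E$, some $|\partial_if|$ is at least $\gamma/\sqrt d$. On a line parallel to the $i$th axis, $f$ has at most two monotone pieces, so such points occupy length at most $2\sqrt d\,|I|/\gamma$. Apply Fubini's theorem and sum over $i$.
\end{proof}

The next two lemmas concern the envelope model. Our rules are translation invariant, so we may take $\mu_2=0$. Write
\[
X_i=\mu_{k(i)}+A_{k(i)}z_i+\xi_i ,
\]
where $A_kA_k^\top=\Gamma_k$, and $z_i\sim N(0,I_{m_{k(i)}})$ and $\xi_i\sim N(0,T_{k(i)})$ are independent. Let $P_V$ be the projection onto $V=\Uc+\operatorname{span}(\mu_1)$, which has dimension at most $n$. Put $h_i=P_VX_i$ and $\Hv=P_V\Xv$, and define $\mathbf E$ and $J$ by
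\begin{equation}\label{eq:gram}
\begin{gathered}
\Xv^\top\Xv=\Hv^\top\Hv+\operatorname{diag}(d_{k(i)})+\mathbf E,\\
J=1+\sum_i\|z_i\|^2+\frac1\rho\Big(\|\mathbf E\|+\sum_i\|P_V\xi_i\|^2\Big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:J}
Whichever class $Y$ belongs to, the following hold.
\begin{itemize}
\item[(i)] $\Pb(J>x)\le Ce^{-cx}$.
\item[(ii)] $|\hat d_k-d_k|\le\rho J$.
\item[(iii)] If a contrast satisfies $\sum_{k(i)=1}c_i=\pm1$, then $\sqrt s\le\|\Hv\cv\|+\sqrt{\rho J}\,\|\cv\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The matrix $\mathbf E+\operatorname{diag}(d_{k(i)})$ is the Gram matrix of the vectors $(I-P_V)\xi_i$. Its entries have variance at most $2\rho^2$. Also $\tr(P_VT_k)\le n\rho$. Hence each entry of $\mathbf E/\rho$, each $\|P_V\xi_i\|^2/\rho$ and each $\|z_i\|^2$ is a Gaussian polynomial $f$ of degree at most two with $\|f\|_{L^2}\le C$. Such a polynomial satisfies $\Pb(|f|>x\|f\|_{L^2})\le e^{-cx}$ for $x\ge2$ \cite[Theorem 6.7]{Jan}.

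(ii) The lower bound on $\hat d_k$ follows from \eqref{eq:gram}. Since $n_k-1>m_k$, some unit contrast on $I_k$ has $\sum c_iz_i=0$. For this contrast $\|\Hv\cv\|^2\le\sum\|P_V\xi_i\|^2$, which gives the upper bound.

(iii) The vector $\Hv\cv-\sum c_iP_V\xi_i$ lies in $\pm(\mu_1-\mu_2)+\Uc$.
\end{proof}

\begin{lemma}\label{lem:hull}
Let $N(\cv)=\|\Hv\cv\|^2+\rho\|\cv\|^2$ and $\ell_k=\min_{\Cc_k}N$. If $Y$ belongs to class $k$, then $N(\cv)\le C\lambda_{k,1}J\|\cv\|^2$ on $\Cc_k$, and $\ell_k\le C\lambda_{k,1}J$. Moreover, for $a\ge0$ and $t>0$,
\[
\Pb(\ell_k\ge tJ^{-a})\le C_a\Pi_k(t).
\]
\end{lemma}

\begin{proof}
Consider $N$ on the $n_k$-dimensional space of contrasts supported on $\{0\}\cup I_k$. There
\[
N(\cv)\le2\Big\|A_k\sum c_iz_i\Big\|^2+3\rho J\|\cv\|^2 ,
\]
so the eigenvalues of $N$ satisfy $\sigma_i\le C\lambda_{k,i}J$. Let $u$ be the projection of $e_0$ onto this space. Then $\|u\|^2\ge1/2$ and $\ell_k=1/(u^\top N^{-1}u)\le2\sigma_1$.

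Now mix the columns $(z_i,\xi_i)$, $i\in\{0\}\cup I_k$, by an independent uniformly random orthogonal matrix that fixes the vector of ones. This preserves the law of the data and the values of $J$ and $\sigma_i$. We may therefore take the coordinates $v$ of $u/\|u\|$ in an eigenbasis of $N$ to be uniform on the sphere and independent of $(J,\sigma_1,\dots,\sigma_{n_k})$.

The event $\ell_k\ge tJ^{-a}$ forces $|v_i|\le x_i:=C(\lambda_{k,i}J^{a+1}/t)^{1/2}$ for every $i$. Some $|v_j|$ is at least $n_k^{-1/2}$, and on that part of the sphere the other coordinates have a bounded joint density. Since $x_1$ is the largest $x_i$, the conditional probability of the event is at most
\[
C\prod_{i\ge2}\min\{1,x_i\}\le CJ^{(a+1)n/2}\,\Pi_k(t).
\]
Take expectations using Lemma~\ref{lem:J}(i).
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}

In this appendix we take $\mu_1=0$ and write $X_i=\sqrt p\,h_i+\tau_{k(i)}\xi_i$, with $\xi_i$ standard normal in $\R^p$. The latent point $h_i$ is $B_1z_i$ in class 1 and $-\mu+B_2z_i$ in class 2, and $\Hv=[h_0,\dots,h_n]$. Let $P$ be the projection onto $\Uc_1$, and put $\nu=(I-P)h_0$ for a class 2 test point.

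\subsection{The Lower Bound}

Put $\omega=\gamma\sqrt{\log p/p}$, where $\gamma>0$ will be chosen small.

\emph{The imitation event.} Let $h_0$ be a class 2 latent point, and let $\nu'$ be its projection onto $\mathcal W=\Uc\cap\Uc_1^\perp=(I-P)\Uc_2$. This space is nonzero. The vector $\nu'$ is a nondegenerate Gaussian vector in it, and $\|\nu\|^2=\delta^2+\|\nu'\|^2$. Since $\Delta>\delta^2$, the event
\[
E_0=\big\{\|z_0\|\le C_0,\ \big|\|\nu\|-\sqrt\Delta\big|\le\omega\big\}
\]
has probability $\asymp\omega$ for a large constant $C_0$, and $\|\nu'\|\ge c$ on it.

Put $\hat\nu=\nu/\|\nu\|$. We have $B_2^\top\nu=B_2^\top\nu'$, and $B_2^\top$ is injective on $\mathcal W$. Given $z_0\in E_0$, the variables $\ip{\hat\nu}{h_j}$, $j\in I_2$, are therefore independent normal variables with bounded means and with variances bounded above and below. Hence
\[
E=E_0\cap\{|\ip{\hat\nu}{h_j}|\le\omega\text{ for all }j\in I_2\}
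\]
has probability $\asymp\omega^{n_2+1}$.

\emph{The prior.} Take $S=I+\Xi$, where $\Xi$ is uniform on the Frobenius ball of radius $\eps$ among linear maps from $\R^q$ to $\Uc_1$ that vanish on $\Uc_1$. Then apply a uniformly random orthogonal map of $\R^p$ that fixes $\Uc_1$ pointwise. Neither step changes the distribution of class 1.

Given a rule, average it over these orthogonal maps. For a configuration $\mathsf K$ of $n+1$ latent points in $\R^p$, let $f(\mathsf K)$ be the probability that the averaged rule chooses class 1 when the training points receive their usual noise and the test point receives noise of level $\tau_2$. The function $f$ is invariant under orthogonal maps that fix $\Uc_1$ pointwise. A class 1 test observation corresponds to the latent point $h_0'+\sqrt{\Delta/p}\,\xi$, where $h_0'$ is a class 1 latent point and $\xi$ is standard normal in $\R^p$.

The Cauchy--Schwarz inequality, applied to a Gaussian likelihood ratio, gives
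\begin{equation}\label{eq:shift}
1-f(\mathsf K')\ge\{1-f(\mathsf K)\}^2\exp\big(-p\|\mathsf K-\mathsf K'\|_F^2/\tau_2^2\big).
\end{equation}

\emph{The error for class 2.} Write $\Xi=\Xi_0+\beta\hat\nu^\top$, with $\Xi_0\hat\nu=0$ and $\beta\in\Uc_1$. Given the scores, the law of $(\Xi_0,\beta)$ dominates a constant multiple of the product of the uniform laws on the two balls of radius $\eps/2$. Let $\mathfrak m$ combine this product with the law of the scores restricted to $E$. Its total mass is $\asymp\omega^{n_2+1}$. If $\mathsf K$ denotes the sheared configuration $(h_i+\Xi h_i)_i$, the prior mean of the error for class 2 is at least $c\int f(\mathsf K)\,d\mathfrak m$.

On $E$, the configuration $\mathsf K$ is within $C\omega$ of the configuration $\tilde{\mathsf K}$ that has the same class 1 points and has
\[
\tilde h_j=h_j-\ip{\hat\nu}{h_j}\hat\nu+\Xi_0h_j\quad(j\in I_2),\qquad
\tilde h_0=Ph_0+\|\nu\|\beta+\sqrt\Delta\,\hat\nu .
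\]
All training points of $\tilde{\mathsf K}$ are orthogonal to $\hat\nu$.

\emph{The error for class 1.} Introduce an auxiliary independent $z_0$, drawn from the normal law conditioned on $E_0$, and use it to define $h_0$ and $\hat\nu$. The law of the scores restricted to $E$ is now the previous one multiplied by $1/\Pb(E_0)\ge c/\omega$.

Write $\Xi=\Xi_0+\beta'\hat\nu^\top$ and restrict $(\Xi_0,\beta')$ as before. The density of $h_0'$ on $\Uc_1$ is bounded below on bounded sets. Its law therefore dominates a constant multiple of the law of $Ph_0+\|\nu\|\beta$, with $\beta$ uniform on its ball. With probability at least $1/2$, the vector $\sqrt{\Delta/p}\,\xi$ is within $Cp^{-1/2}\le\omega$ of $\sqrt\Delta\,e$ for some unit vector $e\perp\R^q$.

The reflection that exchanges $e$ and $\hat\nu$ fixes $\Uc_1$ and the training points of $\tilde{\mathsf K}$. After this reflection, the configuration is within $C\omega$ of $\tilde{\mathsf K}$, and so within $C\omega$ of $\mathsf K$. Here $C$ does not depend on $\gamma$. By \eqref{eq:shift}, the prior mean of the error for class 1 is at least
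\[
c\,\omega^{-1}p^{-C\gamma^2}\int\{1-f(\mathsf K)\}^2\,d\mathfrak m .
\]
Choose $\gamma$ with $C\gamma^2\le1/4$, so that $\omega^{-1}p^{-C\gamma^2}\ge1$ for large $p$. Since $f+(1-f)^2\ge3/4$, the two errors sum to at least $c\,\omega^{n_2+1}$. This proves (i). \qed

\subsection{The Upper Bounds}

We use Algorithm~\ref{alg:local}, which is invariant under rigid motions. We absorb $S$ into $\mu,B_1,B_2$. The separation is then at least $\delta_0=(1-\eps)\delta$, and all bounds below are uniform in $S$. If $\Delta<\delta^2$, we take $\eps$ so small that $\Delta<\delta_0^2$.

Let $M=1+\max\|h_i-h_j\|$. Let $\sigma$ be the smaller of $1$ and the $m_1$th singular value of $\Hv$ on the contrasts supported on $I_1$, with $\sigma=1$ if $m_1=0$. Put $W=M^3/\sigma^2$.

The smallest singular value of an $m_1\times(n_1-1)$ standard normal matrix is at least $m_1^{-1/2}$ times the least distance of a row from the span of the other rows. Each squared distance is $\chi^2_{\kappa_1}$. Thus $\Pb(\sigma\le x)\le Cx^{\kappa_1}$, and H\"older's inequality gives
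\begin{equation}\label{eq:W}
\E W^a\le C_a\qquad\text{for }0<a<\kappa_1/2,\text{ and for all }a>0\text{ if }m_1=0 .
\end{equation}

For large $K$, the following holds outside an event of probability at most $p^{-n}$. The Gram matrix of the vectors $\tau_{k(i)}\xi_i/\sqrt p$ is within $\omega$ of its mean, and their projections onto $\R^q$ have norm at most $\omega$. We work on this event. Then $\hat M\asymp M$. If $Y$ belongs to class $k$, then for contrasts $\cv,\cv'$ with $\cv$ supported on $\{0\}\cup I_1$,
\begin{equation}\label{eq:G0}
\big|G_0(\cv,\cv')-\ip{\Hv\cv}{\Hv\cv'}+(\tau_1^2-\tau_k^2)c_0c_0'\big|\le C\omega M\|\cv\|\|\cv'\| .
\end{equation}
Suppose also that $\omega W\le c_*$, a small constant. Weyl's inequality then gives $\hat\sigma\asymp\sigma$.

If $Y$ belongs to class 1, some $\cv\in\Cc_1$ has $\Hv\cv=0$ and $\|\cv\|\le2+M/\sigma$. The rule is therefore correct for large $K_1$.

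Suppose that $Y$ belongs to class 2 and that some $\cv$ passes the test. By \eqref{eq:G0},
\[
|\ip{\Hv\cv}{\Hv\cv'}-\Delta c_0'|\le C\omega M^2\|\cv'\|/\sigma
\]
for all contrasts $\cv'$. Every unit vector of $\Uc_1$ equals $\Hv\cv'$ for a contrast on $I_1$ with $\|\cv'\|\le1/\sigma$. Hence $\|P\Hv\cv\|\le C\omega M^2/\sigma^2$. Also $\Hv\cv=\nu+P\Hv\cv$. Taking $\cv'=e_j-e_i$ with $i\in I_1$ and $j\in\{0\}\cup I_2$, we obtain
\begin{equation}\label{eq:imitate}
\big|\|\nu\|^2-\Delta\big|\le C\omega W,\qquad |\ip\nu{h_j}|\le C\omega W\quad(j\in I_2).
\end{equation}

\emph{Proof of (iii).} If $\Uc_2\subset\Uc_1$, then $\ip\nu{h_j}=\|\nu\|^2\ge\delta_0^2$. If $\Delta<\delta_0^2$, then $\|\nu\|^2-\Delta\ge c$. In either case an error forces $\omega W\ge c$, and \eqref{eq:W} gives the first claim.

If $m_1=0$ and $\Delta<\delta_0^2$, fix $i\in I_1$ and choose class 1 when $\|Y-X_i\|^2/p\le2\tau_1^2+(\delta_0^2-\Delta)/2$. For class 1 the statistic is $2\tau_1^2\chi_p^2/p$. For class 2 it stochastically dominates a scaled noncentral $\chi_p^2$ variable with mean $2\tau_1^2+\delta_0^2-\Delta$. Chernoff's bound gives error at most $e^{-cp}$.

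\emph{Proof of (ii).} Now \eqref{eq:W} holds for $a=n_2+1$, so $\Pb(\omega W>c_*)\le C\omega^{n_2+1}$. It remains to bound the probability of \eqref{eq:imitate}.

Let $z=(z_j)_{j\in\{0\}\cup I_2}$. We have $W\le CW_1(1+\|z\|)^3$, where $W_1=(1+\max_{i\in I_1}\|h_i\|)^3/\sigma^2$ depends only on class 1 and also satisfies \eqref{eq:W}. Condition on class 1. It suffices to show that, with tolerance $u(1+\|z\|)^3$ in place of $C\omega W$, the event \eqref{eq:imitate} has probability at most $Cu^{n_2+1}$ for every $u>0$.

On the shell $2^l\le1+\|z\|<2^{l+1}$ the normal density is at most $C\exp(-c4^l)$. We therefore need only bound the Lebesgue measure of the event in this shell by $C2^{Cl}u^{n_2+1}$. Put $u_l=8^{l+1}u$. If $u_l\ge\delta_0^2/2$, the volume of the shell gives the bound. Otherwise, on the event,
\[
\ip{B_2^\top\nu}{z_0-z_j}=\|\nu\|^2-\ip\nu{h_j}\ge\delta_0^2/2 ,
\]
so $\|B_2^\top\nu\|\ge c2^{-l}$. Given $z_0$, each $z_j$ then lies in a slab of width $C2^lu_l$. The gradient of $\|\nu\|^2$ in $z_0$ is $2B_2^\top\nu$, so Lemma~\ref{lem:quad} confines $z_0$ to a set of measure $C2^{Cl}u_l$. Multiplying these $n_2+1$ bounds and using (i) completes the proof. \qed

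\section{Proof of the Upper Bounds in Theorem~\ref{thm:env}}\label{app:upper}

We return to the notation of Appendix~\ref{app:prelim}. Note that $\Pi_k(s)\ge(\rho/s)^{n/2}$, and that $\Psi_k(s)\asymp\Pi_k(s)$ for a strong class.

\subsection{Part (i)}

Use Algorithm~\ref{alg:lin}. By \eqref{eq:gram} and Lemma~\ref{lem:J}(ii), $r_0\le2\rho J$. Since $\hat c_0=0$, every contrast $\cv$ satisfies
\[
|Q(\hat\cv,\cv)-\ip{\Hv\hat\cv}{\Hv\cv}|\le5\rho J\|\hat\cv\|\|\cv\| .
\]
By construction $Q(\hat\cv)\ge\rho\|\hat\cv\|^2$. These facts and Lemma~\ref{lem:J}(iii) give
\[
|Q(\hat\cv,\cv)|\le5J\sqrt{N(\hat\cv)N(\cv)},\qquad N(\hat\cv)\le7JQ(\hat\cv),\qquad s\le2JN(\hat\cv).
\]
The definition of $\pi_k$ gives $Q(\hat\cv)=\pi_1-\pi_2$, and $Q(\hat\cv,\cv)=w^\top Y-\pi_k$ for $\cv\in\Cc_k$.

If $Y$ belongs to class $k$ and is misclassified, then $|Q(\hat\cv,\cv)|\ge Q(\hat\cv)/2$ for all $\cv\in\Cc_k$. It follows that $N(\hat\cv)\le CJ^4\ell_k$, and hence $\ell_k\ge csJ^{-5}$. For a strong class, Lemma~\ref{lem:hull} bounds the probability of this event by $C\Psi_k(s)\le C\Psi_2(s)$. For a weak class the event forces $J^6\ge cs/\lambda_{1,1}\ge c(s/\rho)^{1/L}$, which has probability at most $C(\rho/s)^n$. \qed

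\subsection{Part (ii)}

For $\eta\le1/4$, let $\Gc=\{\rho J\le\eta r\}$. When $Y$ belongs to class $k$, \eqref{eq:gram} and Lemma~\ref{lem:J}(ii) show that on $\Gc$,
\begin{equation}\label{eq:G}
G(\cv)=\|\Hv\cv\|^2+\cv^\top F\cv-(d_1-d_k)c_0^2,\qquad \tfrac12rI\preceq F\preceq\tfrac32rI .
\end{equation}
Use Type I of Algorithm~\ref{alg:hull}, with $\eta=(1-b)/4$ and $t=\eta s$.

For class 2 and $\cv\in\Cc_1$, Lemma~\ref{lem:J}(iii) and the Cauchy--Schwarz inequality give $s\le(1+2\eta)(\|\Hv\cv\|^2+r\|\cv\|^2/2)$ on $\Gc$. Thus $G(\cv^*)\ge(1-2\eta-b)s>t$, and there is no error on $\Gc$.

If class 1 is strong, take $r=K\rho\Lambda$, with $K$ so large that $\Pb(\Gc^c)\le C(\rho/s)^{2n}$. For class 1 we have $G(\cv^*)\le C\Lambda\ell_1$ on $\Gc$. Lemma~\ref{lem:hull} bounds the remaining error by $C\Pi_1(cs/\Lambda)\le C\Lambda^C\Psi_1(s)$.

If class 1 is weak, take $r=t/6$. For a small $c'$, the event $J\le c's/\lambda_{1,1}$ implies $\Gc$. For class 1 it also implies $G(\cv^*)\le G(e_0-e_i)\le C\lambda_{1,1}J+3r\le t$, where $i\in I_1$. The total error is thus at most $Ce^{-cs/\lambda_{1,1}}$. \qed

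\subsection{Part (iii)}

Take $\eta=1/4$ and $r=K\rho\Lambda$ as above, so that $J\le C\Lambda$ on $\Gc$ and
\[
\Pb(\Gc^c)\le C(\rho/s)^{2n}\le C\Phi_+(\rho)\le C\Psi_1(t_+).
\]
Put $t=K'\Lambda^2t_+\ge r$ for a large $K'$, and let $c_*$ be a small constant. If $t>c_*s/\Lambda$, then $\Psi_1(t_+)=\Phi_+(t_+)\ge c\Lambda^{-C}\Psi_2(s)$, and part (i) suffices. Assume therefore that $t\le c_*s/\Lambda$, and use Type II of Algorithm~\ref{alg:hull}.

\emph{The error for class 1.} On $\Gc$ the form $G$ is at least $r\|\cv\|^2/2$. Hence $G(\cv^*)\le t$ implies all the other conditions of the test, the last one by the Cauchy--Schwarz inequality. An error therefore requires $\ell_1\ge cK'\Lambda t_+$. If $t_+\ge\lambda_{1,1}$, this is impossible on $\Gc$ for large $K'$, since $\ell_1\le C\lambda_{1,1}J$. Otherwise its probability is at most $C\Pi_1(t_+)\le C\Psi_1(t_+)$.

\emph{Consequences of an error for class 2.} Suppose that $\Gc$ holds and the rule chooses class 1. Put $\nu=\Hv\cv^*$ and $\hat\nu=\nu/\|\nu\|$. Lemma~\ref{lem:J}(iii) and $r\|\cv^*\|^2\le2t$ give $\|\nu\|\ge\sqrt s/2$. By \eqref{eq:G} and the conditions of the test,
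\begin{equation}\label{eq:orth}
\ip\nu{\Hv\cv}^2\le Ct\big(\|\Hv\cv\|^2+r\|\cv\|^2\big)\qquad\text{for all training contrasts }\cv .
\end{equation}
For $j\in I_2$, set $\zeta_j=\ip{\hat\nu}{\nu+h_j-h_0}$. Apply \eqref{eq:orth} to $\cv^*-e_0+e_j$. Since $\|h_j-h_0\|^2\le Cs\Lambda$, we get
\begin{equation}\label{eq:zeta}
|\zeta_j|\le C\sqrt{t\Lambda}\le\|\nu\|/4 .
\end{equation}
Therefore $\ip{\hat\nu}{h_0-h_j}\ge3\|\nu\|/4$. The term $P_V(\xi_0-\xi_j)$ contributes at most $2\sqrt{\rho J}\le\|\nu\|/4$ to this inner product. Hence $\ip{A_2^\top\hat\nu}{z_0-z_j}\ge\sqrt s/4$, and
\begin{equation}\label{eq:A}
0\le G(\cv^*)\le t,\qquad \|\nu\|\ge\sqrt s/2,\qquad \|A_2^\top\hat\nu\|^2\ge cs/\Lambda .
\end{equation}

\emph{The distance condition.} The event \eqref{eq:A} depends only on $Y$ and the class 1 sample. Given that sample and $\xi_0$, the minimum $G(\cv^*)$ is a quadratic polynomial in $z_0$ with gradient $2A_2^\top\nu$. By Lemma~\ref{lem:quad}, \eqref{eq:A} has probability at most $C\sqrt\Lambda\,t/s$.

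\emph{The orthogonality conditions.} Condition on $Y$ and the class 1 sample, and assume \eqref{eq:A}. The $h_j$, $j\in I_2$, are independent with covariance $\Omega=\Gamma_2+P_VT_2P_V$, whose eigenvalues satisfy $\lambda_i(\Omega)\le2\lambda_{2,i}$. Each $\zeta_j$ has variance $\varsigma^2=\hat\nu^\top\Omega\hat\nu\ge cs/\Lambda$. By Gaussian regression,
\[
h_j-\E h_j=\beta(\zeta_j-\E\zeta_j)+h_j',\qquad \|\beta\|^2\le\|\Omega\|/\varsigma^2\le C\Lambda ,
\]
where the $h_j'$ are independent of $\zeta=(\zeta_j)$. Their covariance $\Omega'$ satisfies $x^\top\Omega'x=\min_a(x-a\hat\nu)^\top\Omega(x-a\hat\nu)$. We claim that
\begin{equation}\label{eq:interlace}
\lambda_i(\Omega')\le C\Lambda\,\lambda_{2,i+1}.
\end{equation}
If $\lambda_{i+1}(\Omega)\ge\varsigma^2/2$, this follows from $\|\Omega'\|\le Cs$. Otherwise let $P_i$ project onto the first $i$ eigenvectors of $\Omega$. Then $\|P_i\hat\nu\|^2\ge\varsigma^2/(2\|\Omega\|)\ge c/\Lambda$. The subspace $\{x:P_ix\in\operatorname{span}(P_i\hat\nu)\}$ has codimension $i-1$. For a unit vector $x$ in it, we can choose $|a|\le C\sqrt\Lambda$ with $P_i(x-a\hat\nu)=0$. The min--max principle now gives \eqref{eq:interlace}.

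Apply \eqref{eq:orth} to contrasts supported on $I_2$. Since $t\Lambda/s\le c_*$, the term containing $\beta$ can be absorbed into the left side, which leaves
\[
\Big(\sum c_j\zeta_j\Big)^2\le C\,\frac ts\,N'(\cv),\qquad N'(\cv):=\Big\|\sum c_jh_j'\Big\|^2+r\|\cv\|^2 .
\]
Thus the centered vector $\zeta$ lies in an $(n_2-1)$-dimensional ellipsoid of volume $C(t/s)^{(n_2-1)/2}(\det N')^{1/2}$. By \eqref{eq:zeta}, the average of its entries lies in an interval of length $C\sqrt{t\Lambda}$. The density of $\zeta$ is at most $\varsigma^{-n_2}$.

The $i$th eigenvalue of $N'$ is at most $\lambda_i(\Omega')\|Z'\|^2+r$, where $Z'$ is a standard normal matrix of size at most $n\times n$. By \eqref{eq:interlace},
\[
\E(\det N')^{1/2}\le C\Lambda^C\prod_{i=2}^{n_2}\lambda_{2,i}^{1/2}.
\]
Since $\lambda_{2,i}\le Ls$, the conditional probability of these constraints on $\zeta$ is at most $C\Lambda^C(t/s)^{n_2/2}\Pi_2(s)$. Together with the distance condition, this bounds the error on $\Gc$ by $C\Lambda^C\Phi_+(t)\le C\Lambda^C\Psi_1(t_+)$. \qed

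\section{Proof of the Lower Bounds in Theorem~\ref{thm:env}}

Suppose that, under some prior, the law of the data with $Y$ from class 1 dominates $a\mathbb Q$ for a probability measure $\mathbb Q$. Suppose that the same holds, under a possibly different prior, with $Y$ from class 2. Then the two prior mean errors of any rule sum to at least $a$, and the minimax error is at least $a/2$. We construct such common components by hiding one spike among the smaller ones.

\subsection{Hiding a Spike}

\emph{A random frame.} Let $F$ be uniform on the $q\times q$ matrices with $\|F-I\|\le2\eps$, where $q\le n+1$ and $\eps\le1/2$ is small. We regard its columns as vectors in $\R^q\subset\R^p$. We use the following fact.
\begin{itemize}
\item[(F)] If $\|M\|,\|M'\|\le\eps/4$, then $F'=F(I+M)+M'$ has density at least $c$ on $\{\|F'-I\|\le\eps\}$. The Gram matrix $F'^\top F'$ has density at least $c$ on the symmetric matrices within $2\eps_1$ of $I$. Here $c$ and $\eps_1$ depend only on $\eps$ and $q$.
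\end{itemize}
The first statement follows by an affine change of variables. The second holds because $F\mapsto F^\top F$ is a submersion at $I$.

\emph{The covariances.} Label $n-2$ columns of $F$ as $g_{k,i}$, for $k=1,2$ and $2\le i\le n_k$. Let $D_k$ have columns $\gamma\lambda_{k,i}^{1/2}g_{k,i}$, where $\gamma^2=1/(8n)$. Given a \emph{hidden vector} $a_k$, possibly zero, with $\|a_k\|^2\le Ct$, we generate class $k$ as
\[
X_j=\mu_k+z_ja_k+D_kZ_j,\qquad z_j\sim N(0,\sigma^2),\quad Z_j\sim N(0,I_{n_k-1}).
\]
Here $\sigma^2=c\min\{1,\lambda_{k,1}/t\}\le1$ is chosen so that $\sigma^2\|a_k\|^2\le\lambda_{k,1}/(2n)$. We call $t$ the scale of $a_k$.

The covariance is a sum of $n_k$ terms of rank at most one, and the $i$th has trace at most $\lambda_{k,i}/(2n)$. Put the first $m_k$ terms in $\Gamma_k$ and the others in $T_k$. The eigenvalue bounds of Definition~\ref{def:env} then hold, and $\tr T_k\le\rho/2$. To check the separation condition, it suffices to bound from below the distance of $\mu_1-\mu_2$ from the span of the hidden vectors and all the $g_{k,i}$. In each construction we check this with strict inequality at $F=I$. It then holds for small $\eps$ by continuity.

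\emph{A change of variables.} Restrict the training scores $(Z_j)_{j\ge1}$ to a fixed compact set $\mathcal K$ of positive probability on which both square matrices $[1,Z_j^\top]_{j\in I_k}$ are invertible. Let $Y$ belong to class $k$. Define $u,v\in\R$ and $x=(x_2,\dots,x_{n_k})$ by
\[
z_j=u+x^\top Z_j\quad(j\in I_k),\qquad z_0=v+x^\top Z_0 .
\]
With $D_k'=D_k+a_kx^\top$, we have the identities
\begin{equation}\label{eq:hide}
X_j=\mu_k+ua_k+D_k'Z_j\quad(j\in I_k),\qquad Y=\mu_k+va_k+D_k'Z_0 .
\end{equation}
The training sample thus looks as if there were no hidden vector and $g_{k,i}$ had been replaced by
\[
g_{k,i}'=g_{k,i}+x_ia_k/(\gamma\lambda_{k,i}^{1/2}).
\]
For the other class we put $D_l'=D_l$. The change of variables and its inverse are bounded on $\mathcal K$ for bounded $Z_0$. Given such scores, the density of $(u,v,x)$ is therefore at least
\begin{equation}\label{eq:dens}
c\exp(-Ct/\lambda_{k,1})
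\end{equation}
on any fixed bounded set. Below, $\eps'$ is a constant that is small compared with $\eps$ and $\eps_1$.

\subsection{Parts (i) and (ii)}

Take $q=n+1$, and call the remaining columns of $F$ $f_0,f_1,f_2$. In both constructions $|d_1-d_2|\le\rho/2\le bs$.

\emph{Part (ii).} When $Y$ belongs to class $k$, set $\mu_l=2\sqrt s f_l$ for $l=1,2$. Give class $k$ the hidden vector $a_k=2\sqrt s(f_0-f_k)$, of scale $s$, and give the other class none. At $F=I$ the squared separation is at least $6s$. Restrict to
\[
|u|,\ |v-1|,\ \|Z_0\|\le\eps',\qquad |x_i|\le\eps'\min\{1,\lambda_{k,i}/s\}^{1/2}.
\]
By \eqref{eq:dens}, this event has conditional probability at least $c\Psi_k(Cs)$, given training scores in $\mathcal K$. By \eqref{eq:hide}, the data on this event have the form
\begin{equation}\label{eq:common}
X_j=2\sqrt s f_l'+D_l'Z_j\quad(j\in I_l,\ l=1,2),\qquad Y=2\sqrt s f_0' .
\end{equation}
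The primed vectors are the columns of $F(I+M)$, where $M$ depends only on $(u,v,x,Z_0)$ and $\|M\|\le C\eps'$.

Let $\mathbb Q$ be the law of \eqref{eq:common} when the primed frame is uniform on $\{\|F'-I\|\le\eps\}$ and the training scores are conditioned on $\mathcal K$. It does not depend on $k$. By (F), the law of the data dominates $c\Psi_k(Cs)\mathbb Q$. Hence $R(\Theta(b))\ge c\min_k\Psi_k(Cs)$. If class 1 is strong, this is at least $c\Psi_1(s)$. If it is weak, then $\Lambda\le Cs/\lambda_{1,1}$, and the bound is at least $e^{-Cs/\lambda_{1,1}}$.

\emph{Part (i).} Let class 1 be the point mass at $0$. For class 2 use two priors, with $\mu_2=2\sqrt sf_2$ and $a_2=2\sqrt s(\pm f_0-f_2)$. At $F=I$ the squared separation is at least $2s$.

The preceding argument gives each prior a component of mass $c\Psi_2(s)$. In the two components the primed frame and the training data have the same joint law, and a class 2 test point equals $\pm2\sqrt sf_0'$ according to the prior. A class 1 test point equals $0$. The region that a linear rule assigns to class 2 is convex, so it cannot contain both points $\pm2\sqrt sf_0'$ and exclude $0$. One of the three errors occurs for every frame and training sample, and therefore $R_{\rm lin}(\Theta(b))\ge c\Psi_2(s)$. \qed

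\subsection{Part (iii)}

We show that for every $t\in[\rho,s]$,
\begin{equation}\label{eq:goal}
R(\Theta(b))\ge c\min\{\Psi_1(Ct),\Phi_-(t)\}.
\end{equation}
Taking $t=\max\{\rho,t_-/C\}$ then proves the claim, since $\Psi_1(C\rho)\ge c$ and $\Phi_-(t_-/C)\ge c\Phi_-(t_-)$.

Put $b_0=\min\{2,(1+b)/2\}$, and fix $K\ge2$ with $K^{-2}+b_0^{-1}<1$. Under both priors we add $\tau^2I_p$ to $T_1$, where $\tau^2=b_0s/p$. Its Frobenius norm is at most $\rho/2$, because $p\ge16s^2/\rho^2$. Thus $\|T_1\|_F\le\rho$ and $|d_1-d_2|\le b_0s+\rho/2\le bs$.

\emph{Reduction to a Gram matrix.} Apply to both priors a uniformly random orthogonal map, followed by a translation that is uniform on a ball whose radius tends to infinity. Two configurations with the same pairwise distances then have laws whose total variation distance tends to zero. The added noise on the class 1 training points is the same rotation-invariant kernel under both priors, so omitting it can only reduce the overlap. It therefore suffices to find a common component for the pairwise distances, with the added noise kept only on a class 1 test point.

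Take $q=n$, and call the remaining columns of $F$ $f_0$ and $f_2$. Under both priors we will write the data, up to translation, as
\begin{equation}\label{eq:common2}
X_j=D_1'Z_j\ \ (j\in I_1),\qquad X_j=K\sqrt sf_2'+D_2'Z_j\ \ (j\in I_2),\qquad Y=D_1'Z_*+\sqrt tf_0' ,
\end{equation}
with primed vectors in $\R^p$. The distances are a fixed function of the training scores, $Z_*$, and the Gram matrix $\mathbf G$ of the $n$ primed vectors.

Let $\mathbf G_*$ be the identity matrix with $b_0s/t$ added to the diagonal entry of $f_0'$. Restrict the training scores to $\mathcal K$ and $Z_*$ to the unit ball. Given these variables, we bound the density of $\mathbf G$ from below on the ball $\mathcal B$ of radius $\eps_1$ around $\mathbf G_*$.

\emph{The test point from class 1.} Set $\mu_1=0$, $\mu_2=K\sqrt sf_2$, $a_1=\sqrt tf_0$ and $a_2=0$. At $F=I$ the squared separation is $K^2s$. Let $\tau\xi$ be the added noise of $Y$. After translation by $-ua_1$, \eqref{eq:hide} gives \eqref{eq:common2} with $Z_*=Z_0$ and
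\[
f_2'=f_2-\frac{u\sqrt t}{K\sqrt s}f_0,\qquad f_0'=(v-u)f_0+\frac{\tau\xi}{\sqrt t}.
\]
Restrict to $|u|,|v-1|\le\eps'$ and $|x_i|\le\eps'\min\{1,\lambda_{1,i}/t\}^{1/2}$. By \eqref{eq:dens}, this has probability at least $c\Psi_1(Ct)$.

Split $\xi=\xi_\parallel+\xi_\perp$ along $\R^n$ and its complement. Since $\tau^2\sqrt p\le t/2$ and $p$ is large, with probability at least $c$ we have
\[
\tau\|\xi_\parallel\|\le\eps\sqrt t/4,\qquad \big|\tau^2\|\xi_\perp\|^2-b_0s\big|\le\eps_1t .
\]
The components of the primed vectors in $\R^n$ then form a matrix $F(I+M)+M'$ as in (F). The remaining component adds $\tau^2\|\xi_\perp\|^2/t$ to one diagonal entry of $\mathbf G$, independently of $F$. Thus $\mathbf G$ has density at least $c\Psi_1(Ct)$ on $\mathcal B$.

\emph{The test point from class 2.} As part of the prior, draw $Z_*$ from the standard normal law conditioned on the unit ball. Fix a unit vector $e_\perp$ orthogonal to $\R^n$. Set $\mu_1=0$, $\mu_2=K\sqrt sf_2$, $a_1=0$, and
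\[
a_2=D_1Z_*+\sqrt tf_0+\sqrt{b_0s}\,e_\perp-\mu_2 ,
\]
which has scale $s$. At $F=I$ the squared separation is at least
\[
\Big(\frac1{K^2s}+\frac1{b_0s+t}\Big)^{-1}\ge\frac{s}{K^{-2}+b_0^{-1}}>s .
\]
This is the step that requires $b>1$. The continuity argument is uniform over $t/s\in[0,1]$, and the term $D_1Z_*$ plays no role in it, since it lies in the span of the $g_{1,i}$.

Now \eqref{eq:hide} gives \eqref{eq:common2} with
\[
f_2'=f_2+\frac{ua_2}{K\sqrt s},\qquad
f_0'=f_0+\frac{\sqrt{b_0s}\,e_\perp+(v-1)a_2+D_2'Z_0}{\sqrt t}.
\]
For $2\le i\le n_2$, restrict to
\[
|u|\le\eps'\sqrt{\frac ts},\qquad |v-1|\le\eps'\frac ts,\qquad
|x_i|\le\eps'\frac{\sqrt{t\lambda_{2,i}}}s,\qquad
|Z_{0,i}|\le\eps'\min\Big\{1,\frac t{\lambda_{2,i}}\Big\}^{1/2}.
\]
Since class 2 is strong, \eqref{eq:dens} at scale $s$ shows that this event has probability at least
\[
c\Big(\frac ts\Big)^{3/2}\prod_{i=2}^{n_2}\frac ts\min\Big\{1,\frac{\lambda_{2,i}}t\Big\}^{1/2}=c\,\Phi_-(t).
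\]
On it, the components of the primed vectors in $\R^n$ form a matrix $F(I+M)$, where $M$ does not depend on $F$ and $\|M\|\le C\eps'$. Their components along $e_\perp$ do not depend on $F$ either. That of $f_0'$ is
\[
\sqrt{b_0s/t}\,(v+x^\top Z_0)=\sqrt{b_0s/t}\,\{1+O(\eps't/s)\},
\]
and all the others are $O(\eps'\sqrt{t/s})$. These components therefore add to $\mathbf G$ a matrix within $C\eps'\le\eps_1$ of $\mathbf G_*-I$. By (F), $\mathbf G$ has density at least $c\Phi_-(t)$ on $\mathcal B$.

The two density bounds prove \eqref{eq:goal}. \qed

\end{document}
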